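# A self-calibrating projective Kaczmarz method for large ill-posed systems with unknown symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective Kaczmarz methods need the noise level of every equation. For large systems of scalar linear equations we construct a method that is told neither the level nor the distribution of the noise, nor the smoothness of the solution. It raises its projection threshold in stages, using only its residuals. For noise whose law is invariant under permutations and sign changes, we prove an oracle inequality in which the noise level is replaced by the *spread of the largest noise components*. For independent noise with any common symmetric log-concave density, we prove a lower bound for all estimators, including those that know the density. Under a regularity condition on the singular values and leverage scores, the two bounds agree up to a factor of order $\log^4N$, where $N$ is the number of equations. This holds for Hölder source conditions of order at most $1/2$, and of every order for a variant that uses spectral projections. In deconvolution, the same method thus attains, up to logarithms, the classical rate under Gaussian noise and polynomially faster optimal rates under uniform noise.

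**Keywords:** ill-posed problems, Kaczmarz method, unknown noise level, oracle inequality, minimax optimality

## 1. Introduction

Kaczmarz methods treat one equation at a time, which makes them suitable for very large systems. Their projective versions [16, 22] use a bound on the noise in each equation to build a set containing the solution, and then move the iterate towards that set.

Our starting point is the stochastic projective Landweber–Kaczmarz (sPLWK) method of Rabelo, Saporito and Leitão [22]. Their analysis concerns known noise levels that tend to zero. Their real data example, however, has four million equations and a fixed, unknown noise level. Two questions arise. How accurately can such a system be solved? Can this accuracy be reached without information about the noise?

### 1.1. Problems under consideration

Let $a_1,\dots,a_N$ be vectors in a real Hilbert space $X$, and write $(Ax)_i=\langle a_i,x\rangle$. Each equation is measured once, giving
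$$y=Ax^\dagger+\xi\in\mathbb R^N. \tag{1}$$
Here $x^\dagger$ is the minimal norm solution of the exact system. We may therefore take $X$ to be the span of the rows. No constant below depends on its dimension.

Put $T=A^*A/N$. We measure the number of degrees of freedom at resolution $\lambda>0$ by
$$d(\lambda)=1+\max_i\langle a_i,(T+\lambda)^{-1}a_i\rangle. \tag{2}$$
When all rows have the same leverage, $d(\lambda)-1$ is the usual effective dimension $\operatorname{tr}T(T+\lambda)^{-1}$.

### 1.2. Starting point of the approach: the sPLWK method

Let $S_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$, applied componentwise to vectors. For scalar equations, an active sPLWK step is
$$x\ \mapsto\ x-\theta\,\frac{S_\tau(\langle a_i,x\rangle-y_i)}{\|a_i\|^2}\,a_i, \tag{3}$$
where $i$ is random, $\theta$ is a relaxation parameter, and $\tau$ is the noise bound. This is a relaxed projection onto a slab. We shall treat $\tau$ as a parameter to be learned.

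Stopping rules for related stochastic methods also take the noise level as an input [11, 12, 24]. In the worst case some such information is necessary [1]. For random noise it can be estimated, for example from repeated measurements [8]. The optimal rates for Gaussian noise are well understood [4].

Other noise distributions allow much higher accuracy. With $\theta=1$, step (3) is the algorithm of Rangan and Goyal [23]. In fixed dimension, for uniform noise of known width, its error is of order $1/N$ instead of $1/\sqrt N$; see [21] and the references there. Yi and Neykov [28] obtain this order for the Chebyshev estimator, which does not need the width. Clason [5] studied $L^\infty$ fitting for inverse problems with uniform noise.

Adaptation to the *shape* of the noise is classical when the dimension is fixed and the Fisher information is finite [3]; see [7] for convex estimators. For a single location parameter, nonregular rates are attained adaptively by Kao, Xu and Zhang [14] and by Compton and Valiant [6]. The latter paper is the closest predecessor of our optimality result. It covers all symmetric log-concave densities, and shows that the corresponding statement fails for symmetric unimodal ones. Jirak, Meister and Reiß [13] adapt to smoothness and to an edge exponent in direct regression with one-sided errors. The $\rho$-estimators of [2] also allow unknown error laws, but their Hellinger risk bounds include the cost of modelling the density. We know of no earlier method for ill-posed systems that is nearly optimal for every symmetric log-concave noise law.

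### 1.3. Main results

Let $z_1\ge\dots\ge z_N$ be the numbers $|\xi_i|$ in decreasing order. Define
$$\Theta(m)=\min_{m\le K\le N}\frac{\sqrt m}{K}\Big(\sum_{j\le K}(z_j-z_K)^2\Big)^{1/2}, \tag{4}$$
where $K$ is an integer, and put $\Theta(m)=\infty$ for $m>N$. The choice $K=N$ gives $\Theta(m)\le\sqrt m\,\|\xi\|/N$, the familiar noise term of least squares with $m$ parameters. Other choices can give far smaller values.

For sign-symmetric exchangeable noise, theorem 4.1 shows that with high probability our method returns $\hat x$ with
$$\|\hat x-x^\dagger\|\le C\min_{\lambda\in\Lambda}\Big\{b(\lambda)+\frac{\Theta\big(Cd(\lambda)\log^2N\big)}{\sqrt\lambda}\Big\}.$$
Here $\Lambda$ is a grid and $b(\lambda)$ is the approximation error (8).

Now let the $\xi_i$ be independent with a common symmetric log-concave density $g$. For $0<p\le1/2$, define $t_p$ by $\mathbb P(\xi_1>t_p)=p$, and set
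$$\omega(q)=\min_{q\le p\le1/2}\frac{\sqrt{pq}}{g(t_p)},\qquad 0<q\le\tfrac12. \tag{5}$$
Then $\Theta(m)$ can be replaced by $\omega(m/N)$ in the error bound (theorem 4.3). The same function gives a lower bound for every estimator (theorem 4.4). Under the spectral and source conditions of theorem 4.5, the two bounds differ by a factor of order $\log^4N$, uniformly in $g$. Thus complete knowledge of the noise law improves the attainable error by at most a logarithmic factor.

### 1.4. Outline

Section 2 describes the method. Section 3 analyses the threshold update. Section 4 contains the oracle inequality and the optimality theorem. Section 5 gives two examples, and section 6 concludes.

## 2. The self-calibrating method

### 2.1. Main assumptions

Throughout, $N\ge5$, and $c,C$ denote positive absolute constants. We write
$$\|e\|_\lambda=\|(T+\lambda)^{1/2}e\|,\qquad \|e\|_{\lambda,*}=\|(T+\lambda)^{-1/2}e\|,\qquad D(\lambda)=2^{27}d(\lambda)\log^2N .$$
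The numerical constants have not been optimized. We use the following assumptions.

**(A1)** The law of $\xi$ is invariant under permutations and sign changes of its coordinates.

**(A2)** $\Lambda$ is a deterministic, nonempty set of at most $N$ positive numbers, each with $D(\lambda)\le N$. Its smallest element is $\lambda_{\min}$.

For the optimality results we strengthen (A1).

**(A3)** The $\xi_i$ are independent with a common symmetric log-concave density $g$.

Assumption (A1) involves no moment condition. It holds, for instance, if $\xi_i=\delta_i\zeta_i$, where the $\zeta_i$ are symmetric and i.i.d., and the unknown levels $\delta_i$ form an independent i.i.d. sequence.

### 2.2. Description of the method

The basic subproblem is to minimize
$$J_{\tau,k,\lambda}(x)=\|S_\tau(Ax-y)\|^2+k\lambda\langle Wx,x\rangle. \tag{6}$$
We consider two choices of $W=W_\lambda$.

- In the **row-action variant**, $W=I$.
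- In the **spectral variant**, $W$ is the spectral projection of $T$ for the interval $[0,\lambda)$.

In both cases
$$\|e\|_\lambda^2\le2\|T^{1/2}e\|^2+\lambda\langle We,e\rangle, \tag{7}$$
and (6) is convex, differentiable and coercive. The approximation error
$$b(\lambda)=\sqrt\lambda\,\|W_\lambda x^\dagger\|_{\lambda,*} \tag{8}$$
is nondecreasing in $\lambda$, as one sees by diagonalizing $T$. The loss in (6) is the squared insensitive loss of support vector regression; see [25] for an earlier automatic choice of the width in that setting.

**A run.** Fix $\lambda\in\Lambda$ and a target accuracy $\rho>0$, and write $D=D(\lambda)$. Start with $\tau_0=0$ and $k_0=N$. Stage $j=0,1,\dots$ consists of four steps.

1. Compute $x_j$ such that, for some minimizer $\bar x$ of $J_{\tau_j,k_j,\lambda}$,
$$\|x_j-\bar x\|_\lambda\le\tfrac{\rho}{80}\sqrt{k_j\lambda/N}. \tag{9}$$
Put $r_j=Ax_j-y$ and $F_j=\|S_{\tau_j}r_j\|$.
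2. If $\sqrt D\,F_j\le k_j\sqrt\lambda\,\rho$, **accept** $x_j$ and end the run.
3. Otherwise, find $\tau'<\tau''$ with $\|S_{\tau'}r_j\|=F_j/2$ and $\|S_{\tau''}r_j\|=F_j/4$. Set
$$\tau_{j+1}=\tau',\qquad k_{j+1}=\Big(\frac{F_j}{8(\tau''-\tau')}\Big)^2. \tag{10}$$
4. If $k_{j+1}<D$, or if $j\ge1$ and $F_j>\frac23F_{j-1}$, the run **fails**.

Step 3 is well defined, with $\tau'>\tau_j$, because $\tau\mapsto\|S_\tau r_j\|$ is continuous and decreases strictly until it vanishes.

**The output.** If $y=0$, return $\hat x=0$. Otherwise put
$$\rho_l=2^{1-l}\|y\|/\sqrt{N\lambda_{\min}},\qquad l=0,1,\dots$$
Let $x^l$ be the point accepted by the run $(\lambda,\rho_l)$, for the smallest $\lambda\in\Lambda$ whose run accepts. Stop at the first $l\ge1$ for which no run accepts or $\|x^l-x^{l-1}\|>18\rho_l$, and return $\hat x=x^{l-1}$. If this never happens, return $\hat x=\lim x^l$. This outer loop is a form of Lepskii's principle [17].

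**Remark 2.1 (The role of $k_j$).** Raising $\tau$ removes noise from (6), but also leaves fewer equations active at $x^\dagger$. Their number is not observable. Formula (10) extracts a lower bound for it from the slope of $\tau\mapsto\|S_\tau r_j\|$. Section 3 shows that this bound is valid, and that it is large enough to compete with the best $K$ in (4).

**Remark 2.2 (Termination).** Comparing $\bar x$ with $0$ and using (9) gives $F_0\le\|y\|+\rho\sqrt{N\lambda}/80$. Hence $F_0\le2^l\rho_l\sqrt{N\lambda}$ in the run $(\lambda,\rho_l)$. In particular, the run $(\lambda_{\min},\rho_0)$ accepts at stage $0$, so $x^0$ exists.

A run continues past stage $j$ only if $\rho_l\sqrt{D\lambda}<F_j\le(2/3)^jF_0$. It therefore has $O(l+\log N)$ stages. Cutting off the outer loop at index $L$ changes $\hat x$ by at most $18\rho_L$.

**The Kaczmarz iteration.** For $W=I$, step 1 is carried out by row actions. Put $\mu=k\lambda$ and $c_i=\|a_i\|^2/\mu$. Start with $x=0$ and $w=0\in\mathbb R^N$. Repeatedly draw $i$ uniformly at random and set
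$$w_i^+=\frac{S_\tau(\langle a_i,x\rangle-y_i+c_iw_i)}{1+c_i},\qquad x^+=x-\frac{w_i^+-w_i}{\mu}\,a_i. \tag{11}$$
When $w_i=0$, this is the sPLWK step (3) with $\theta=c_i/(1+c_i)$. The memory term is Hildreth's correction [10], combined with the slack variables of [9]. The next result is the standard estimate for dual coordinate ascent [26], included for completeness.

**Proposition 2.3.** *Let $W=I$ and $\vartheta=(1+\max_ic_i)^{-1}$. After $n$ steps of (11), for fixed data,*
$$\mathbb E\|x-\bar x\|^2\le\mu^{-1}\|y\|^2(1-\vartheta/N)^n .$$

**Proof.** Let $\Psi(w)=Q(w)+\sum_i\phi_i(w_i)$, where $Q(w)=\|A^*w\|^2/(2\mu)$ and $\phi_i(t)=t^2/2+\tau|t|+y_it$. Iteration (11) preserves $x=-A^*w/\mu$ and minimizes $\Psi$ in coordinate $i$. The optimality conditions show that the minimizer $\bar w$ of $\Psi$ satisfies $\bar x=-A^*\bar w/\mu$.

Each $\phi_i$ is $1$-strongly convex, and $\vartheta c_i\le1-\vartheta$. Hence the trial step $\vartheta(\bar w_i-w_i)$ in coordinate $i$ changes $\Psi$ by at most
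$$\vartheta\big[\partial_iQ(w)(\bar w_i-w_i)+\phi_i(\bar w_i)-\phi_i(w_i)\big].$$
The sum over $i$ is at most $-\vartheta(\Psi(w)-\Psi(\bar w))$. So $\mathbb E[\Psi(w)-\Psi(\bar w)]$ contracts by the factor $1-\vartheta/N$ at each step. Finally, $\Psi(w)-\Psi(\bar w)\ge\frac\mu2\|x-\bar x\|^2$ and $\Psi(0)-\Psi(\bar w)\le\frac12\|y\|^2$. ∎

The computable duality gap $\frac12J_{\tau,k,\lambda}(x)+\Psi(w)$ bounds $\frac\mu2\|x-\bar x\|^2$ and tends to zero almost surely. It can thus be used to enforce (9).

## 3. Analysis of a single run

Define
$$f(\tau)=\|S_\tau\xi\|,\qquad n(\tau)=\#\{i:|\xi_i|\ge\tau\}.$$
By (A1) we may write $\xi_{\pi(j)}=\varepsilon_jz_j$, where $\pi$ is a uniform permutation, the $\varepsilon_j$ are independent fair signs, and $\pi,\varepsilon,z$ are independent. Ties, and the signs of zero entries, are resolved at random.

The first lemma is the only probabilistic ingredient of the oracle inequality. The proof of part (b) uses Gaussian smoothing, as in PAC-Bayesian margin bounds [15, 18].

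**Lemma 3.1.** *Let (A1) and (A2) hold. There is an event $\mathcal E$, of probability at least $1-3/N$, on which the following hold for every $\lambda\in\Lambda$.*

*(a) For all $\tau\ge0$,*
$$\|A^*S_\tau\xi\|_{\lambda,*}\le\sqrt{D(\lambda)}\,f(\tau)/3200 .$$

*(b) For all real $k\in[D(\lambda),N]$ and all $e\in X$,*
$$\sum_{j\le\lceil k\rceil}\big(\varepsilon_j\langle a_{\pi(j)},e\rangle\big)_+^2+k\lambda\langle We,e\rangle\ge\frac{k}{6400}\|e\|_\lambda^2 .$$

**Proof.** Write $d=d(\lambda)$. By (A2), $d\le N$ and $N\ge2^{27}$.

*Step 1: part (a).* Hoeffding's inequality in Hilbert space [20] states that
$$\mathbb P\Big(\Big\|\sum\varepsilon_jv_j\Big\|\ge t\Big)\le2e^{-t^2/(2B^2)}\quad\text{if }\sum\|v_j\|^2\le B^2 .$$
Apply it conditionally on $\pi$ and take a union bound. With probability at least $1-2/N$,
$$\Big\|\sum_{j\le k}\varepsilon_ja_{\pi(j)}\Big\|_{\lambda,*}\le\sqrt{6kd\log N}\qquad(1\le k\le N,\ \lambda\in\Lambda).$$
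The weights $(z_j-\tau)_+$ are nonnegative and nonincreasing in $j$. Summation by parts and the Cauchy–Schwarz inequality give
$$\|A^*S_\tau\xi\|_{\lambda,*}\le\sqrt{6d\log N}\sum_j(z_j-\tau)_+\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{12d}\,\log N\,f(\tau).$$
Since $12\cdot3200^2\le2^{27}$, this proves (a).

*Step 2: a uniform count of large values.* Fix $\lambda$, an integer $k\le N$ and a level $v>0$. Put $\tilde a_i=(T+\lambda)^{-1/2}a_i$, so that $\|\tilde a_i\|^2\le d$. For $h\in X$ let
$$Z(h)=\#\{j\le k:\varepsilon_j\langle\tilde a_{\pi(j)},h\rangle>2v\},\qquad p(h)=\mathbb EZ(h)/k .$$
Averaging $e^{-Z(h)}$ over the signs leaves a product of $k$ factors, sampled without replacement from $N$ nonnegative numbers with mean $1-(1-e^{-1})p(h)$. By Maclaurin's inequality, $\mathbb Ee^{-Z(h)}\le e^{-kp(h)/2}$.

Let $\gamma_h$ be the Gaussian measure on $X$ with mean $h$ and covariance $v^2(2d\log N)^{-1}I$. By Fubini's theorem and Markov's inequality,
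$$\int e^{kp/2-Z}\,d\gamma_0\le N^4$$
with probability at least $1-N^{-4}$. On this event, the variational inequality for relative entropy gives, for all unit vectors $h$ at once,
$$\frac k2\int p\,d\gamma_h\le\int Z\,d\gamma_h+\frac{d\log N}{v^2}+4\log N .$$

Take $h=(T+\lambda)^{1/2}e$ with $\|e\|_\lambda=1$, and put $U_j=\varepsilon_j\langle a_{\pi(j)},e\rangle$. Let $U$ be an auxiliary variable, uniform on the $2N$ numbers $\pm\langle a_i,e\rangle$. Under $\gamma_h$, each functional $\pm\langle\tilde a_i,\cdot\rangle$ is at least its mean with probability at least $1/2$. It exceeds its mean by $v$ with probability at most $1/N$. Therefore
$$\frac k4\,\mathbb P(U>2v)\le\#\{j\le k:U_j>v\}+1+\frac{d\log N}{v^2}+4\log N. \tag{12}$$
We use the levels $v_l=2^l/8\le\sqrt d$, $l\ge0$. There are at most $2\log N$ of them. With probability at least $1-1/N$, (12) holds for all these levels, all $k$ and all $\lambda\in\Lambda$.

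*Step 3: part (b).* It suffices to treat integer $k$, since the general case follows on multiplying by $k/\lceil k\rceil$. Normalize $\|e\|_\lambda=1$. If $\lambda\langle We,e\rangle\ge1/2$, there is nothing to prove. Otherwise (7) gives $\mathbb EU_+^2=\frac12\|T^{1/2}e\|^2\ge\frac18$. As $|U|\le\sqrt d$,
$$U_+^2\le\tfrac1{16}+16\sum_lv_l^2\,\mathbf 1\{U>2v_l\}.$$
Hence $\sum_lv_l^2\,\mathbb P(U>2v_l)\ge1/256$.

Multiply (12) by $v_l^2$ and sum over $l$. Using $\sum_lv_l^2\mathbf 1\{t>v_l\}\le\frac43t_+^2$ and $\sum_lv_l^2\le\frac43d$, we get
$$\frac k{1024}\le\frac43\sum_{j\le k}(U_j)_+^2+4d\log^2N .$$
For $k\ge D(\lambda)$ the last term is at most $k/2048$, and (b) follows. ∎

For the rest of this section we work on $\mathcal E$ and consider a run $(\lambda,\rho)$ with
$$b(\lambda)\le\rho/6400. \tag{13}$$
Call stage $j$ **valid** if $D\le k_j\le n(\tau_j)$. Stage $0$ is valid by (A2). The next lemma shows that a valid stage approximates both $x^\dagger$ and the unknown function $f$.

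**Lemma 3.2.** *At a valid stage,*
$$\|x_j-x^\dagger\|_\lambda\le\frac{2\sqrt D\,f(\tau_j)}{k_j}+2\sqrt\lambda\,\rho, \tag{14}$$
$$\big|\,\|S_\tau r_j\|-f(\tau)\big|\le\frac{f(\tau_j)+\rho\sqrt{k_j\lambda}}{40}\qquad\text{for all }\tau\ge\tau_j. \tag{15}$$

**Proof.** Write $k=k_j$, $e=\bar x-x^\dagger$, $u=Ae$ and $\Delta=S_{\tau_j}(u-\xi)-S_{\tau_j}(-\xi)$. The minimizer satisfies
$$A^*S_{\tau_j}(u-\xi)+k\lambda W\bar x=0 .$$
Take the inner product with $e$. Lemma 3.1(a) and (13) give
$$\langle\Delta,u\rangle+k\lambda\langle We,e\rangle=\langle A^*S_{\tau_j}\xi-k\lambda Wx^\dagger,e\rangle\le kE\,\|e\|_\lambda, \tag{16}$$
where
$$E=\frac{\sqrt D\,f(\tau_j)}{3200\,k}+\frac{\sqrt\lambda\,\rho}{6400}.$$

The function $S_{\tau_j}$ is nondecreasing and $1$-Lipschitz, so $\Delta_iu_i\ge\Delta_i^2$ for every $i$. Now let $i=\pi(l)$ with $l\le\lceil k\rceil$. Validity gives $|\xi_i|\ge\tau_j$. If also $-\varepsilon_lu_i>0$, then $-\xi_i$ and $u_i-\xi_i$ lie on the same branch of slope one, so $\Delta_i=u_i$.

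By lemma 3.1(b), applied to $-e$, the left side of (16) is therefore at least $k\|e\|_\lambda^2/6400$. It is also at least $\|\Delta\|^2$. Consequently
$$\|e\|_\lambda\le6400E,\qquad\|\Delta\|\le80\sqrt k\,E\le\frac{f(\tau_j)}{40}+\frac{\rho\sqrt{k\lambda}}{80}.$$

The first bound and (9) give (14). By (9) we also have $\|A(x_j-\bar x)\|\le\rho\sqrt{k\lambda}/80$. So the right side of (15) bounds $\|S_{\tau_j}r_j-S_{\tau_j}(-\xi)\|$. Since $S_\tau=S_{\tau-\tau_j}\circ S_{\tau_j}$ and $S_{\tau-\tau_j}$ is nonexpansive, (15) follows. ∎

**Proposition 3.3 (Reliability).** *On $\mathcal E$ and under (13), every stage that is reached is valid. The run can fail only through $k_{j+1}<D$. An accepted point satisfies $\|x_j-x^\dagger\|\le6\rho$.*

**Proof.** Suppose stage $j$ is valid and does not accept. Then $\rho\sqrt{k_j\lambda}<\sqrt{D/k_j}\,F_j\le F_j$. Let $\eta$ be the right side of (15). Since $f(\tau_j)\le F_j+\eta$, we have $40\eta\le2F_j+\eta$, so $\eta\le F_j/16$. Thus
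$$f(\tau_j)\ge\tfrac{15}{16}F_j,\qquad\tfrac7{16}F_j\le f(\tau')\le\tfrac9{16}F_j,\qquad\tfrac3{16}F_j\le f(\tau'')\le\tfrac5{16}F_j. \tag{17}$$
It follows that
$$F_j/8\le f(\tau')-f(\tau'')\le\|S_{\tau'}\xi-S_{\tau''}\xi\|\le(\tau''-\tau')\sqrt{n(\tau')}.$$
By (10), this says $k_{j+1}\le n(\tau_{j+1})$. So the next stage, if reached, is valid.

If that stage does not accept either, (17) at both stages gives
$$F_{j+1}\le\tfrac{16}{15}f(\tau_{j+1})\le\tfrac35F_j .$$
Hence the second failure test in step 4 is never triggered.

Finally, suppose stage $j$ accepts. By (15), $39f(\tau_j)\le40F_j+\rho\sqrt{k_j\lambda}$. The acceptance test and $D\le k_j$ then give $\sqrt D\,f(\tau_j)/k_j\le2\sqrt\lambda\,\rho$. By (14),
$$\sqrt\lambda\,\|x_j-x^\dagger\|\le\|x_j-x^\dagger\|_\lambda\le6\sqrt\lambda\,\rho .\qquad∎$$

**Proposition 3.4 (Acceptance).** *On $\mathcal E$ and under (13), the run accepts whenever $28\,\Theta(21D)\le\sqrt\lambda\,\rho$.*

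**Proof.** Let $K\ge21D$ attain the minimum in (4), and put $f_*=f(z_K)$. Then $\Theta(21D)=\sqrt{21D}\,f_*/K$. We show by induction that every $k_j$ produced by the run is at least $K/21$. This is clear for $k_0=N$.

Suppose $k_j\ge K/21$. If $F_j\le6f_*$, then
$$\frac{\sqrt D\,F_j}{k_j}\le\frac{126}{\sqrt{21}}\,\Theta(21D)\le\sqrt\lambda\,\rho,$$
and the stage accepts.

If the stage does not accept, we therefore have $F_j>6f_*$. By (17), $f(\tau'')>f_*$, and hence $\tau''<z_K$. Using (17) once more,
$$\sqrt K\,(\tau''-\tau')\le\sqrt K\,(z_K-\tau')\le f(\tau')\le\tfrac9{16}F_j .$$
So $k_{j+1}\ge4K/81\ge K/21\ge D$, which completes the induction. By proposition 3.3 the run cannot fail. It is finite, so it accepts. ∎

## 4. Regularization properties

**Theorem 4.1 (Oracle inequality).** *Let (A1) and (A2) hold. With probability at least $1-3/N$, either variant of the method satisfies*
$$\|\hat x-x^\dagger\|\le48\rho_*,\qquad\rho_*=\min_{\lambda\in\Lambda}\max\Big\{6400\,b(\lambda),\ \frac{28\,\Theta(21D(\lambda))}{\sqrt\lambda}\Big\}.$$

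**Proof.** Work on $\mathcal E$. We may assume $\rho_*<\infty$; let $\lambda'$ attain the minimum.

Suppose $\rho_l\ge\rho_*$. By proposition 3.4, the run $(\lambda',\rho_l)$ accepts. So $x^l$ exists and comes from some $\lambda\le\lambda'$. Since $b$ is nondecreasing, (13) holds for this $\lambda$. Proposition 3.3 gives $\|x^l-x^\dagger\|\le6\rho_l$. For $l\ge1$ it follows that $\|x^l-x^{l-1}\|\le18\rho_l$, so the outer loop does not stop at $l$.

If $\rho_*=0$, this shows $\hat x=x^\dagger$. If $0<\rho_*\le\rho_0$, let $l$ be the last index with $\rho_l\ge\rho_*$. The later increments retained by the outer loop have total length at most $18\rho_l$. Hence $\|\hat x-x^\dagger\|\le24\rho_l\le48\rho_*$.

If $\rho_*>\rho_0$, then $x^0$ is also an admissible stage $0$ output of the run $(\lambda_{\min},\rho_*)$. So $\|x^0-x^\dagger\|\le6\rho_*$, while $\|\hat x-x^0\|\le18\rho_0$. Likewise, if $y=0$, then $0$ is an admissible output of $(\lambda_{\min},\rho)$ for every $\rho>\rho_*$, and $\|x^\dagger\|\le6\rho_*$. ∎

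We now assume (A3). Put $\sigma_p=p/g(t_p)$, so that $\omega(q)=\min_{q\le p\le1/2}\sigma_p\sqrt{q/p}$. Both $g$ and its tail function are log-concave. Bounding their logarithms by tangent lines gives
$$\mathbb P(\xi_1>t_p+t)\le p\,e^{-t/\sigma_p}\quad(t\ge0),\qquad|(\log g)'(t_p)|\le1/\sigma_p, \tag{18}$$
the second inequality holding wherever the derivative exists.

The function $\omega$ is increasing. Moreover,
$$\omega(\kappa q)\le\kappa\,\omega(q)\qquad(\kappa\ge1,\ \kappa q\le\tfrac12). \tag{19}$$
To see this, replace $p$ by $\min(\kappa p,1/2)$ in (5), and use that $g(t_p)$ is nondecreasing in $p$.

**Lemma 4.2.** *Let (A3) hold and let $4\log^2N\le m\le N/2$. Then $\Theta(m)\le7\,\omega(m/N)$ with probability at least $1-2/N$.*

**Proof.** Let $p$ attain the minimum for $q=m/N$, and put $K=\#\{i:|\xi_i|>t_p\}$. This variable is binomial with mean $2Np$. By Chernoff's bound, $K\ge Np\ge m$ except with probability $e^{-Np/4}\le1/N$.

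Condition on the set of these $K$ indices. By (18), the excesses $|\xi_i|-t_p$ can be coupled below independent exponential variables with mean $\sigma_p$. Write the latter as $\sigma_p(G_{2j-1}^2+G_{2j}^2)/2$, with $G$ standard Gaussian in $\mathbb R^{2K}$. Then
$$f(z_K)\le f(t_p)\le\sigma_p\|G\|_4^2 .$$
By Gaussian concentration, $\|G\|_4\le(6K)^{1/4}+\sqrt{2\log N}$ except with probability $1/N$. As $K\ge4\log^2N$, this gives $\|G\|_4^2\le7\sqrt K$. Hence $\Theta(m)\le7\sigma_p\sqrt{m/K}\le7\,\omega(m/N)$. ∎

**Theorem 4.3 (Log-concave noise).** *Let (A2) and (A3) hold. With probability at least $1-5/N$,*
$$\|\hat x-x^\dagger\|\le C\min_{\lambda\in\Lambda,\ 42D(\lambda)\le N}\Big\{b(\lambda)+\frac{\omega(21D(\lambda)/N)}{\sqrt\lambda}\Big\}.$$

**Proof.** The minimizing $\lambda$ is deterministic. Apply lemma 4.2 with $m=21D(\lambda)$ for this $\lambda$, and use theorem 4.1. ∎

For $\nu,R>0$, consider the source set
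$$\mathcal M_{\nu,R}=\{T^\nu w:\|w\|\le R\}.$$
Diagonalizing $T$ shows that
$$b(\lambda)\le R\lambda^\nu\quad\text{on }\mathcal M_{\nu,R}. \tag{20}$$
This holds for $\nu\le1/2$ in the row-action variant, and for every $\nu$ in the spectral variant.

The following lower bound holds for each system and each density separately. Its proof combines Fano's method with a Hellinger estimate in terms of $\omega$.

**Theorem 4.4 (Lower bound).** *Let (A3) hold. Suppose that $T$ has $m\ge1$ eigenvalues in $[\lambda,\kappa\lambda]$, counted with multiplicity, where $\lambda>0$. Put*
$$\rho=\min\Big\{R\lambda^\nu,\ \frac1{\sqrt{\kappa\lambda}}\,\omega\Big(\frac m{N\log^2N}\Big)\Big\}.$$
*Every estimator $\tilde x$, even one that depends on $g$, $\nu$ and $R$, satisfies*
$$\sup_{x^\dagger\in\mathcal M_{\nu,R}}\mathbb P\big(\|\tilde x-x^\dagger\|\ge c\rho\big)\ge\tfrac12 .$$

**Proof.** Write $q=m/(N\log^2N)\le1/2$ and $\omega=\omega(q)$. Let $g_u=g(\cdot-u)$, and let $H^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2$.

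*Step 1: the Hellinger distance of a shift.* Split $\sqrt g=\phi+\psi$, where $\phi=\min\{\sqrt g,\sqrt{g(t_q)}\}$. By the definition of $\omega$, we have $\sigma_p^2\ge\omega^2p/q$ for $q\le p\le1/2$.

The function $\phi$ is unimodal with maximum $\sqrt{g(t_q)}$. Hence
$$\|\phi(\cdot-u)-\phi\|_2^2\le\|\phi\|_\infty\|\phi(\cdot-u)-\phi\|_1\le2|u|\,g(t_q)\le2q|u|/\omega .$$
The function $\psi$ is Lipschitz and vanishes outside $(-t_q,t_q)$. By (18) and the substitution $t=t_p$,
$$\|\psi'\|_2^2\le\frac12\int_q^{1/2}\frac{dp}{\sigma_p^2}\le\frac{q\log(1/q)}{2\omega^2}.$$
Together these give, for all real $u$,
$$H^2(g_u,g)\le4q\,\frac{|u|}{\omega}+q\log(1/q)\,\frac{u^2}{\omega^2}. \tag{21}$$

*Step 2: the information in the data.* Let $x^\dagger$ be uniform on the cube $[-\rho/\sqrt m,\rho/\sqrt m]^m$, in the coordinates given by the $m$ eigenvectors. This cube lies in $\mathcal M_{\nu,R}$. On it, $u=Ax^\dagger$ satisfies $\|u\|^2\le N\kappa\lambda\rho^2\le N\omega^2$. Since $\log(1/q)\le2\log N$, (21) yields
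$$\sum_iH^2(g_{u_i},g)\le6Nq\log N=6m/\log N .$$

The relative entropy of $g_u$ with respect to $g$ may be infinite, so we change the reference density. Put
$$g^*(t)=g\big((|t|-\omega\sqrt N)_+\big).$$
This function dominates every $g_{u_i}$. Taking $p=1/2$ in (5) gives $2\omega g(0)\le1$, so $\int g^*\le1+\sqrt N\le N$. Define
$$\bar g=(1-N^{-2})\,g+N^{-2}g^*\Big/\!\int g^* .$$
Then $g_{u_i}\le N^3\bar g$ and $H^2(g,\bar g)\le2N^{-2}$.

For $0\le t\le N^3$ we have the elementary bound $t\log t-t+1\le C\log N\,(\sqrt t-1)^2$; compare [27]. Applying it to $t=g_{u_i}/\bar g$ gives
$$\sum_i\mathrm{KL}(g_{u_i}\,\|\,\bar g)\le C\log N\sum_iH^2(g_{u_i},\bar g)\le Cm .$$
Thus the mutual information between $x^\dagger$ and $y$ is at most $Cm$.

*Step 3: Fano's inequality.* A ball of radius $c\rho$ meets the span of the eigenvectors in a set of volume at most $(c\rho\sqrt{2\pi e/m})^m$. Its prior probability is therefore at most $(3c)^m$. Compare the joint law of $(x^\dagger,y)$ with the product of its marginals. The data processing inequality gives
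$$\mathbb P\big(\|\tilde x-x^\dagger\|<c\rho\big)\le\frac{Cm+\log2}{m\log(1/(3c))}.$$
This is at most $1/2$ when $c$ is small enough. ∎

We can now state the main result.

**Theorem 4.5 (Optimality without knowledge of the noise).** *Let (A2) and (A3) hold, and let $R>0$. Let $0<\nu\le1/2$ for the row-action variant, or $\nu>0$ for the spectral variant. Suppose that $\lambda_*>0$ satisfies*
$$42D(\lambda_*)\le N,\qquad R\lambda_*^{\nu+1/2}=\omega\big(d(\lambda_*)/N\big),$$
*and that $\Lambda$ meets $[\lambda_*,2\lambda_*]$.*

*(i) For every $x^\dagger\in\mathcal M_{\nu,R}$, with probability at least $1-5/N$,*
$$\|\hat x-x^\dagger\|\le C\,2^\nu\log^2N\cdot R\lambda_*^\nu .$$

*(ii) Suppose also that, for some $\kappa\ge1$, the interval $[\lambda_*,\kappa\lambda_*]$ contains at least $d(\lambda_*)/\kappa$ eigenvalues of $T$. Then every estimator satisfies*
$$\sup_{x^\dagger\in\mathcal M_{\nu,R}}\mathbb P\Big(\|\tilde x-x^\dagger\|\ge\frac{c\,R\lambda_*^\nu}{\kappa^{3/2}\log^2N}\Big)\ge\frac12 .$$

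**Proof.** For (i), apply theorem 4.3 at a grid point $\lambda\in[\lambda_*,2\lambda_*]$. By (20), $b(\lambda)\le2^\nu R\lambda_*^\nu$. Since $d(\lambda)\le d(\lambda_*)$, (19) gives
$$\omega(21D(\lambda)/N)\le C\log^2N\;\omega(d(\lambda_*)/N).$$
For (ii), apply theorem 4.4 at $\lambda_*$. By monotonicity and (19),
$$\omega\Big(\frac m{N\log^2N}\Big)\ge\frac{\omega(d(\lambda_*)/N)}{\kappa\log^2N}.$$
In both parts, the equation defining $\lambda_*$ completes the proof. ∎

## 5. Examples

Evaluating (5) gives the following orders.

| Noise law | Order of $\omega(q)$ |
|---|---|
| Gaussian or Laplace with standard deviation $\sigma$ | $\sigma\sqrt q$ |
| Uniform on $[-\delta,\delta]$ | $\delta q$ |
| Density proportional to $(\delta^2-t^2)^{\alpha-1}$ on $(-\delta,\delta)$, $1\le\alpha\le2$ | $\delta q^{1/\alpha}$ |
| Uniform on $[-\delta,\delta]$ plus independent $\mathcal N(0,\sigma^2)$, $0<\sigma\le\delta$ | $\delta q+\sqrt{\sigma\delta q}$ |

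The last law models quantization error combined with sensor noise. It is unbounded, so no deterministic noise bound exists. Yet for $\sigma\ll\delta$ and small $q$, the value $\omega(q)$ is far below the least squares level $\delta\sqrt q$.

### 5.1. A deconvolution problem

Let the rows be the translates by $i/N$ of a real kernel in $L^2(\mathbb R/\mathbb Z)$. Suppose its Fourier coefficients have modulus of order $(1+|n|)^{-\beta}$, with $\beta>1/2$.

The matrix $AA^*/N$ is circulant, with eigenvalues of order $(1+|n|)^{-2\beta}$ for $|n|\le N/2$. All rows have the same leverage, so $d(\lambda)\lesssim\lambda^{-1/(2\beta)}$ for $\lambda\le1$. For a large fixed $\kappa$ and $N^{-2\beta}\ll\lambda\ll1$, the interval $[\lambda,\kappa\lambda]$ contains $\gtrsim\lambda^{-1/(2\beta)}$ eigenvalues.

Take $\Lambda=\{2^{-j}:0\le j<N,\ D(2^{-j})\le N\}$. Fix $R$, an exponent $\nu$ allowed in theorem 4.5, and a symmetric log-concave law with $\omega(q)\asymp q^{1/\alpha}$. Put
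$$s=2\beta\nu,\qquad\gamma=\frac{s}{\alpha(s+\beta)+1}.$$
For large $N$, theorem 4.3 with $\lambda^\nu\asymp(\log^2N/N)^\gamma$ gives
$$\|\hat x-x^\dagger\|\lesssim(\log^2N/N)^{\gamma}$$
on $\mathcal M_{\nu,R}$, with probability at least $1-5/N$. Theorem 4.4 with $\lambda^\nu=(N\log^2N)^{-\gamma}$ gives a lower bound of order $(N\log^2N)^{-\gamma}$.

The same algorithm thus attains the optimal exponent $s/(2s+2\beta+1)$ for Gaussian noise and the optimal exponent $s/(s+\beta+1)$ for uniform noise. No linear estimator attains the second exponent in root mean square. Its mean square error depends on the noise only through the covariance, so it is subject to the Gaussian lower bound.

### 5.2. A large regression problem

Let $A$ have rank $M$, and let $h_{\max}$ be the largest diagonal entry of the orthogonal projection onto its range. Suppose that $Nh_{\max}\le\kappa M$, with $\kappa\ge1$, and that $N\ge C\kappa M\log^2N$.

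Equip $X$ with the norm $\|Ax\|/\sqrt N$, so that $T=I$. Use the spectral variant with $\Lambda=\{1\}$. Then $b(1)=0$ and $d(1)\le2\kappa M$. Under (A3), theorem 4.3 and (19) give
$$N^{-1/2}\|A(\hat x-x^\dagger)\|\le C\kappa\log^2N\;\omega(M/N)$$
for every $x^\dagger$, with probability at least $1-5/N$. Theorem 4.4 gives the lower bound $c\,\omega(M/N)/\log^2N$. For log-concave noise, this extends the adaptation result of [6] from a location parameter to regression of growing dimension with balanced leverage.

## 6. Conclusions

The threshold of a projective Kaczmarz method can be learned from its residuals. For sign-symmetric exchangeable noise, the resulting error is controlled by the spread (4) of the largest noise components. For every symmetric log-concave noise law, under the hypotheses of theorem 4.5, the method is within a factor of order $\log^4N$ of the best estimator that knows the law and the smoothness.

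The results concern scalar equations. They use the largest leverage score, so they give little for systems dominated by a few rows, such as the Hilbert matrix benchmark in [22]. The constants in the algorithm are far too conservative for practical problem sizes, and we make no claim about numerical performance. Treating strongly unequal leverages, and deciding how much of the logarithmic factor is necessary, remain open.
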